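# Survivable networks with arbitrary connectivity types when the terminals exclude a planar minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the survivable network design problem, every node $v$ of a graph has a connectivity type $r(v)$, and one seeks a cheapest network with $\min\{r(u),r(v)\}$ edge-disjoint paths between any two nodes $u,v$. Let $T$ be a set of terminals containing all nodes of positive type, and suppose that edges with an end outside $T$ may be used several times. For every fixed planar graph $H$, we solve the problem on graphs with no $H$-minor rooted at $T$, in time polynomial in the input size and the largest type. The associated polyhedron has an extended formulation of size polynomial in the same quantities. The types may have any parity and need not be bounded. Unless P = NP, no other class closed under rooted minors admits such an algorithm.

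If no edge may be repeated, we show that the problem is NP-hard on planar graphs whose terminals lie on one face and share one even type, given in the input. The same reduction shows that finding shortest node-disjoint paths with all ends on one face is NP-hard when the number of paths is part of the input. This answers a question of Colin de Verdière and Schrijver.

*Keywords:* Survivable network; Rooted minor; Extended formulation; Splitting off; Disjoint paths

## 1. Introduction

A communication network should keep its sites connected when links fail, and some sites need more protection than others. The usual model gives each node $v$ of a graph $G=(V,E)$ a *connectivity type* $r(v)\in\mathbb Z_+$. It asks for $\min\{r(u),r(v)\}$ edge-disjoint paths between any two nodes $u$ and $v$. The *survivable network design problem* (SNDP) is to meet these requirements at minimum weight.

Kerivin and Mahjoub [21] solved the SNDP on series–parallel graphs, that is, graphs with no $K_4$ minor, when all types are even. Their theorem is unusual among exact results in that the types may be large and all different. It raises two questions: what happens with odd types, and which other graphs allow an exact solution for all types?

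We answer both at the level of algorithms and extended formulations, for the model in which only edges between terminals may be restricted to a single copy. What matters is the minors spanned by the terminals. If one fixed planar graph is not among them, the SNDP can be solved in time polynomial in the input size and in $R=\max_v r(v)$. This covers:

- graphs of bounded treewidth, including the series–parallel graphs;
- planar graphs whose terminals lie on a bounded number of faces;
- many graphs with arbitrarily large clique minors.

### 1.1. Complexity

The SNDP contains the Steiner tree problem, where the types are 0 and 1. Erickson et al. [12] solved that case in planar graphs whose terminals lie on a bounded number of faces; see also [22]. Groenland et al. [17] solved it when there is no $K_4$ minor rooted at the terminals, and asked about other excluded rooted minors. Protopapas et al. [28] described the graphs that exclude a rooted planar minor (see also [16]). They suggested that algorithms for few faces should extend to these graphs. Bentert et al. [2] use this structure for cycles through prescribed terminals.

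For types at most 2, Raghavan [29] gave a linear time algorithm on series–parallel graphs. For the same types, Borradaile and Klein [3] treated terminals on one face when edges may be repeated. For types at most 3, with repetitions, there is an approximation scheme in planar graphs [5]. Dynamic programs for small treewidth and small requirements appear in [6]. To our knowledge, no polynomial exact algorithm was known for general types, even with all terminals on one face.

### 1.2. Formulation

For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. Let $r(S)$ be the largest type in $S$, with $r(\emptyset)=0$, and put $\operatorname{con}(S)=\min\{r(S),r(V\setminus S)\}$. Let $E^*\subseteq E$ be the set of edges that may be used only once. A *solution* is an integer vector $x$ such that

$$x(e)\ge 0\quad\text{for all } e\in E,\tag{1.1}$$
$$x(e)\le 1\quad\text{for all } e\in E^*,\tag{1.2}$$
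$$x(\delta(S))\ge \operatorname{con}(S)\quad\text{for all } S\subseteq V.\tag{1.3}$$

The SNDP is to minimize $\sum_e w(e)x(e)$ over the solutions. We assume $w(e)\ge0$ for $e\notin E^*$, since otherwise no minimum exists.

We are also given a nonempty set $T$ of *terminals* that contains all nodes of positive type. The other nodes are *Steiner nodes*. Sections 2 and 3 use the following hypothesis.

**(H)** Both ends of every edge of $E^*$ are terminals.

Terminals may have type 0. Hence both versions of the problem studied in [21] satisfy (H) with $T=V$.

### 1.3. The polyhedron $P(G,r,E^*)$

Let $P(G,r,E^*)$ be the convex hull of the solutions. For series–parallel graphs and even types, (1.1)–(1.3) describe it when $E^*=E$ or $E^*=\emptyset$ [21]. With odd types, further inequalities are needed. On series–parallel graphs they are known for uniform types [10], and for types 1 and 2 in a subclass [9]. An exact extended formulation is known for Steiner trees in these graphs [15]. Our description also uses additional variables.

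### 1.4. Contents of the paper

The difficulty lies in large types. For types 0 and 1 an optimal solution is a tree. In general, many paths run through the same Steiner nodes, and we have no bound on the treewidth of the solution. We show that an optimal solution can be *unfolded*, at no cost, into a graph whose treewidth is bounded independently of the types. The unfolding is also compatible with a decomposition of the terminal set that can be computed in advance.

Section 2 derives the main theorem from six claims, which are proved in Section 3. Section 4 shows that (H) cannot be dropped, and deduces the result on disjoint paths. Section 5 contains some remarks.

### 1.5. Definitions and notations

Graphs are undirected and loopless, and may have parallel edges. The pair $(G,T)$ has a *rooted $H$-minor* if $G$ has disjoint connected node sets $V_u$, $u\in V(H)$, each meeting $T$, with an edge between $V_u$ and $V_v$ whenever $uv\in E(H)$. Throughout, $\rho$ is a fixed terminal of type $R$. Thus $\operatorname{con}(S)=r(S)$ whenever $\rho\notin S$.

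In a tree-decomposition we speak of *vertices* of the tree and *nodes* of the graph. The bag of a vertex $t$ is $\beta(t)$. The intersections of adjacent bags are the *adhesion sets*. The *torso* at $t$ is the simple graph induced by $\beta(t)$, with each adhesion set at $t$ made into a clique. A rooted decomposition is *nice* if every vertex other than a leaf is of one of two kinds:

- it has one child, and it introduces or forgets one node;
- it has two children, both with the same bag as itself (a *join*).

An *$h$-near-embedding* of a graph consists of a set $A$ of at most $h$ *apices*, a graph $\Gamma$ embedded in a surface $\Sigma$ of Euler genus at most $h$, and at most $h$ disjoint graphs called *vortices*. The graph minus $A$ is the union of $\Gamma$ and the vortices. Each vortex has a *hole*, and the holes are disjoint closed discs in $\Sigma$. A hole meets $\Gamma$ only in nodes $x_1,\dots,x_p$, which lie in this order on its boundary. These are the nodes that the vortex shares with $\Gamma$. The vortex has a path-decomposition $B_1,\dots,B_p$ of width at most $h$ with $x_i\in B_i$.

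## 2. The SNDP on graphs excluding a rooted planar minor

We use two known results. The first is the one-colour case of [28, Theorem 1.4], combined with the fact that every planar graph is a minor of a grid.

**Theorem 1** (Protopapas, Thilikos and Wiederrecht [28]). *For every planar graph $H$ there is an integer $h$ with the following property. If $(G,T)$ has no rooted $H$-minor, then $G$ has a tree-decomposition with adhesion sets of size at most $h$, in which every vertex $t$ satisfies (i) or (ii).*

*(i) The vertex $t$ is a leaf, and every terminal of $\beta(t)$ lies in the bag of its neighbor.*

*(ii) The torso at $t$ has an $h$-near-embedding in which every terminal is an apex or a vortex node. The same holds for every node of $\beta(t)\cap\beta(d)$, whenever $d$ is a neighbor of $t$ whose side of the tree contains a terminal not in $\beta(t)$.*

*For fixed $H$, this structure can be found in polynomial time.*

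**Lemma 2** (Eppstein [11]). *The treewidth of a connected graph embedded in a fixed surface is bounded by a function of its diameter.*

### 2.1. Structural properties of unfoldings

An *unfolding* is a graph $K$ with $T\subseteq V(K)$, together with a map $\varphi:V(K)\to V$ that is the identity on $T$. Every edge $uv$ of $K$ is labelled in one of two ways:

- as a *copy* of an edge of $G$ between $\varphi(u)$ and $\varphi(v)$;
- as a *null edge*, in which case $\varphi(u)=\varphi(v)$.

An edge of $E^*$ has at most one copy, and this copy joins two terminals. The nodes of $K$ outside $T$ are its Steiner nodes and have type 0. Let $x^K(e)$ be the number of copies of $e$. The weight of $K$ is the weight of $x^K$.

The *slack* of $S\subseteq V(K)$ is $\sigma(S)=|\delta_K(S)|-\operatorname{con}(S)$. We call $K$ *feasible* if no slack is negative. In that case $x^K$ is a solution, because $x^K(\delta(S))=|\delta_K(\varphi^{-1}(S))|$ for all $S\subseteq V$. A feasible unfolding is *optimal* if $x^K$ is optimal. By (H), every solution is itself a feasible unfolding, with $\varphi$ the identity.

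Let $K$ be feasible. A set, or its cut, is *tight* if its slack is 0. An edge is *critical* if it lies in a tight cut. Two distinct edges are *tied* if some tight cut contains both.

The function $\operatorname{con}$ is weakly supermodular (see [20]). Hence, for all $X$ and $Y$, at least one of the following holds:

$$\sigma(X\cap Y)+\sigma(X\cup Y)\le\sigma(X)+\sigma(Y),\tag{2.1}$$
$$\sigma(X\setminus Y)+\sigma(Y\setminus X)\le\sigma(X)+\sigma(Y)-2\gamma.\tag{2.2}$$

Here $\gamma$ is the number of edges between $X\cap Y$ and the complement of $X\cup Y$. The next two lemmas follow the uncrossing arguments used for splitting off [13,25].

**Lemma 3.** *Let $s$ be a Steiner node of degree $d$.*

*(a) A cut $\delta(X)$ contains at most $(d+\sigma(X))/2$ edges at $s$.*

*(b) Suppose that $X$ is tight, $\sigma(Y)\le1$, $s\notin X\cup Y$, and some edge joins $s$ to $X\cap Y$. Then $\sigma(X\cup Y)\le\sigma(Y)$.*

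*(c) Being equal or tied is an equivalence relation on the edges at $s$. A class with more than one edge lies in a tight cut and has at most $d/2$ edges. In particular, no two edges at $s$ are tied if $d\le3$.*

**Proof.** (a) Suppose the cut contains $j$ edges at $s$. Moving $s$ to the other side gives a set of slack $\sigma(X)+d-2j$, which must be nonnegative.

(b) Here $\gamma\ge1$, so (2.2) fails and (2.1) holds.

(c) Represent each tight cut by its side that avoids $s$. By (b), if two such cuts share an edge at $s$, then the union of their sides is tight. Its cut contains all the edges at $s$ of both. The bound follows from (a). □

Let $e$ and $f$ be two edges at a Steiner node $s$. To *split* them is to create a node $s'$ with $\varphi(s')=\varphi(s)$ and move their ends from $s$ to $s'$. To *fork* them is to split them and add a null edge $ss'$. Neither operation changes $x^K$.

**Lemma 4.** *(a) If $e$ and $f$ are not tied, forking them preserves feasibility.*

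*(b) Suppose the edges at $s$ form two classes of $m\ge2$ edges each, and $e,f$ lie in different classes. Then splitting them preserves feasibility.*

**Proof.** The new cuts are those of the sets $Y\cup\{s'\}$ with $s\notin Y$. Suppose $\delta_K(Y)$ contains $j$ of the edges $e,f$. The new cut has $|\delta_K(Y)|+2-2j$ edges after a split, and one more after a fork. So only the case $j=2$ matters.

In (a), we then have $\sigma(Y)\ge1$, as required.

In (b), we need $\sigma(Y)\ge2$. Suppose not, and let $X$ be a tight set avoiding $s$ whose cut contains the class of $e$. By Lemma 3(b), $\sigma(X\cup Y)\le1$. But $\delta(X\cup Y)$ contains at least $m+1$ of the $2m$ edges at $s$, contrary to Lemma 3(a). □

A walk is *smooth* if all its edges are critical and any two consecutive edges are distinct and not tied.

**Lemma 5.** *A cycle of critical edges has at least two nodes at which its two edges are tied. Consequently, a smooth walk visits no node twice.*

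**Proof.** Suppose the two edges of a cycle $C$ are untied at every node except possibly $z$. Some tight set meets $C$ and avoids $z$. Let $X$ be a minimal one.

Take an edge $e=uv$ of $C$ with $u\in X$ and $v\notin X$. Let $f=uy$ be the other edge of $C$ at $u$. As $u\ne z$, the edges $e$ and $f$ are not tied, so $y\in X$. Since $f$ is critical, there is a tight set $Y$ with $y\in Y$ and $u\notin Y$. Then $v\notin Y$, again because $e$ and $f$ are not tied.

The cut of $X\setminus Y$ contains both $e$ and $f$, so it is not tight. Hence (2.2) fails, and $X\cap Y$ is tight by (2.1). This set contains $y$ but not $u$, which contradicts the choice of $X$.

If a smooth walk repeated a node, a shortest closed part of it would be a cycle whose edges are tied at no more than one node. □

In particular, Steiner nodes of degree at most 3 whose edges are critical induce a forest. Related forests of Steiner nodes occur in [5,24].

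### 2.2. Dynamic programming over unfoldings

Let $\mathcal Y$ be a family of subsets of $T$. An unfolding is *$(\kappa,\mathcal Y)$-decomposable* if it has a nice tree-decomposition such that:

- every bag contains $\rho$ and has at most $\kappa$ nodes;
- the root and the leaves have bag $\{\rho\}$;
- for every vertex, the set of terminals forgotten at or below it belongs to $\mathcal Y$.

The next lemma summarizes a partial network by its cut values, as in [19]. It then turns the dynamic program into a linear program, as in [26].

**Lemma 6.** *Fix $\kappa$. Suppose that, for every weight vector for which an optimum exists, some optimal unfolding is $(\kappa,\mathcal Y)$-decomposable. Then, given $\mathcal Y$, one can solve the SNDP and construct an extended formulation of $P(G,r,E^*)$ in time polynomial in the input size, $R$ and $|\mathcal Y|$.*

**Proof.** We build unfoldings from partial graphs $L$ with a *boundary* $B$, where $\rho\in B$ and $|B|\le\kappa$. The *state* of $(L,B)$ records the terminals of $B$ and the set $Y\in\mathcal Y$ of terminals of $L$ outside $B$. For each Steiner node of $B$, it records a distinct name in $\{1,\dots,\kappa\}$ and the image under $\varphi$. Finally, for each $X\subseteq B\setminus\{\rho\}$, it records

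$$c(X)=\min\Big\{R,\ \min_{S\cap B=X}|\delta_L(S)|\Big\},\qquad q(X)=\max\Big\{0,\ \max_{S\cap B=X}\big(r(S\setminus B)-|\delta_L(S)|\big)\Big\}.$$

Both values lie in $\{0,\dots,R\}$, so there are polynomially many states. Starting from the single node $\rho$, we allow the following steps whenever the result is again a state.

*Introduce.* Add to $B$ an isolated node $v$, either a Steiner node or a terminal outside $B\cup Y$. The new values at $X$ are the old values at $X\setminus\{v\}$.

*Join.* Glue two graphs with the same boundary and disjoint sets $Y$. Then
$$c=\min\{R,c_1+c_2\},\qquad q=\max\{0,\,q_1-c_2,\,q_2-c_1\}.$$

*Forget $v\ne\rho$.* First scan the pairs $(y,e)$, where $y\in B\setminus\{v\}$ and $e$ is a permitted label for an edge $vy$. For each pair, add $j$ such edges, with $j\le1$ if $e\in E^*$ and $j\le R$ otherwise. On the sets $X$ that separate $v$ from $y$, this raises $c$ by $j$ and lowers $q$ by $j$, within $[0,R]$. Each pair is a separate step, and the position of the scan is stored in the state. After the scan, remove $v$ from $B$. The new values at $X$ are
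$$\min\{c(X),c(X\cup\{v\})\}\quad\text{and}\quad\max\{q(X),\,q(X\cup\{v\}),\,r(v)-c(X\cup\{v\})\}.$$

Let $s^*$ be the state with $B=\{\rho\}$, $Y=T\setminus\{\rho\}$ and $c(\emptyset)=q(\emptyset)=0$. In a derivation of $s^*$, every terminal other than $\rho$ is forgotten exactly once. An edge of $E^*$ can be copied only when the first of its ends is forgotten. So the result is an unfolding, and $q(\emptyset)=0$ says that it is feasible.

Conversely, every feasible $(\kappa,\mathcal Y)$-decomposable unfolding can be derived, once parallel edges with the same label outside $E^*$ are reduced to at most $R$. Hence the least weight of a derivation of $s^*$ is the optimum.

Suppose a state occurs twice on a branch of a derivation. No terminal is forgotten between the two occurrences, so no edge of $E^*$ is added there. That part has nonnegative weight and can be removed. Thus, if there are $N$ states, then $N$ rounds of updating give the least weight $\pi(s)$ of every derivable state $s$, together with a vector attaining it.

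Now discard the states that are not derivable. If $s^*$ is among them, the polyhedron is empty. Otherwise, take a variable $z_\tau\ge0$ for each step $\tau$, and let $a_\tau\in\mathbb Z_+^E$ count the copies that $\tau$ adds. Impose two sets of constraints:

- for each state, the amount produced minus the amount consumed is 1 for $s^*$ and 0 otherwise;
- $x\ge\sum_\tau z_\tau a_\tau$, with equality on $E^*$.

Let $w$ be nonnegative outside $E^*$. If $\tau$ produces $s$ from states $s_i$, then $wa_\tau\ge\pi(s)-\sum_i\pi(s_i)$. Summing with multipliers $z_\tau$ gives $wx\ge\pi(s^*)$, and an optimal derivation attains equality. Every other $w$ is unbounded below on both this system and $P(G,r,E^*)$. So the system projects onto $P(G,r,E^*)$. □

### 2.3. The main theorem

**Theorem 7.** *Let $H$ be a fixed planar graph. Suppose that $(G,T)$ has no rooted $H$-minor and that (H) holds. Then, for arbitrary connectivity types, the SNDP can be solved in time polynomial in the input size and $R$. An extended formulation of $P(G,r,E^*)$ can be constructed within the same bound.*

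**Proof.** Below, "bounded" means bounded in terms of $H$ alone. We verify the hypothesis of Lemma 6 through a series of claims, whose proofs are given in Section 3.

*The pieces.* Take the decomposition of Theorem 1. If its tree is a single edge, subdivide it by a vertex whose bag is the adhesion set. Then $\rho$ lies in the bag of a vertex $t_0$ that satisfies (ii). Root the tree at $t_0$ and add $\rho$ to all bags.

Let $Q_t$ be the intersection of $\beta(t)$ with the bag of its parent, and let $Q_{t_0}=\{\rho\}$. Let $T_t$ be the set of terminals outside $Q_t$ that occur at or below $t$. Call $t$ *essential* if $t=t_0$ or $T_t\neq\emptyset$. The essential vertices form a subtree, and each has a near-embedding as in (ii).

For each essential $t$, add the nodes of $Q_t$ to the apex set $A$. A node moved in this way leaves a dummy in its place, which we add to $G$ as an isolated Steiner node. Then add edges to the torso so that:

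- $\rho$ is adjacent to all other nodes;
- consecutive nodes $x_i,x_{i+1}$ of a hole are adjacent in $\Gamma$;
- the bags of the vortices are cliques.

We keep $\Gamma$ simple. Call the resulting graph $G_t$, and let $U_t$ be its set of apices and vortex nodes. Then $U_t$ contains $T\cap\beta(t)$ and $Q_t$. It also contains $Q_d$ for every essential child $d$.

If $d$ is an inessential child of $t$, the nodes outside $Q_d$ that occur at or below $d$ form a *flap*. A flap contains no terminal. Its neighbors outside $A$ lie in a clique of $G_t-A$, called its *base*.

The *piece* of $t$ consists of $V(G_t)$ and its flaps. Assign every edge of $G$ to one piece that contains both its ends. A piece meets the other pieces only in $U_t$.

*Unfolding one piece.* Start with an optimal solution, viewed as an unfolding. We modify it in one piece at a time, leaving the edges of the other pieces unchanged. Fix $t$. Call a node *frozen* if it is an apex, a vortex node, or a neighbor in $\Gamma$ of a vortex node.

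**Claim 1.** *Without changing the vortices, one can move boundedly many nodes to $A$, absorb parts of $\Gamma$ into flaps and change $\Sigma$, so that the following hold.*

*(a) Every component of $\Sigma$ contains a hole and has Euler genus at most $h$.*

*(b) Every base consists of frozen nodes, or is a node, an edge or a triangle of $\Gamma$. In the last case, the triangle bounds a face that is a disc without a hole.*

We keep $U_t$ as defined before the claim, so all its nodes are frozen. Flaps with the same base are merged.

We would like to draw the solution in $\Sigma$. The obstacle is that several trees in one flap may reach all three nodes of a triangle, and also reach apices. We therefore allow some small discs in which the drawing is left unspecified.

Call an unfolding $K$ *drawn* if, within the piece, its edges between frozen nodes are parallel to edges of $G_t$, and its other nodes are divided into *side trees*, *surface nodes* and *tripods* as follows.

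- **(D1)** A side tree is an induced tree with only frozen neighbors. Its neighbors outside $A$ form a clique of $G_t$.
- **(D2)** The neighbors of a surface node are surface nodes, frozen nodes of $\Gamma$, apices or nodes of tripods. Let $\Gamma_K$ consist of the subgraph of $\Gamma$ induced by the frozen nodes, together with the surface nodes and their edges to nodes of the first two kinds. The graph $\Gamma_K$ is embedded in $\Sigma$ and meets the holes as $\Gamma$ does.
- **(D3)** The tripods are grouped into nonempty *knots*. Each knot has a closed disc, disjoint from the holes and from the discs of the other knots. This disc meets $\Gamma_K$ in exactly three surface nodes on its boundary, the *corners*. No corner is adjacent to an apex.
- **(D4)** A tripod is an induced tree whose nodes have degree at most 3 in $K$. It has exactly one edge to each corner of its knot, and all other edges leaving it go to $A$.

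**Claim 2.** *The current unfolding can be changed inside the piece into a drawn optimal unfolding.*

Among the drawn optimal unfoldings that agree with the current one outside the piece, choose $K$ to minimize, in this order:

1. the number of tripods;
2. the sum $\Phi$ of $\max\{0,\deg(v)-3\}$ over the surface nodes $v$;
3. the number of edges.

A surface node that is not a corner is *plain*.

**Claim 3.** *(a) Every edge at a surface node or at a node of a tripod is critical.*

*(b) Every knot has at least two tripods, and one of them has an edge to $A$.*

*(c) The plain nodes have degree at most 3 and induce a forest.*

*(d) The edges at a corner form two classes of equal size: those going to tripods and those in $\Gamma_K$.*

Obtain $\Gamma^+$ from $\Gamma_K$ by placing a new node in each hole and in the disc of each knot, and joining it to the nodes on the boundary of that disc.

**Claim 4.** *From every corner $a$ there is a path of positive length in $\Gamma_K$, with plain inner nodes, to a node $b$ that is a corner or is frozen. Moreover, $a$ and $b$ lie on a common face of $\Gamma^+$.*

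Let $K_t$ be the part of $K$ in the piece of $t$.

**Claim 5.** *The graph $K_t\cup G_t[U_t]$ has bounded treewidth.*

*Assembling the pieces.* After treating every essential vertex, we have one optimal unfolding that satisfies Claim 5 for all of them.

**Claim 6.** *This unfolding is $(\kappa,\mathcal Y)$-decomposable, where $\kappa$ is bounded and $\mathcal Y$ can be computed in polynomial time from $G$, $T$ and $\rho$.*

As $\mathcal Y$ does not depend on the weights, Lemma 6 completes the proof. □

Call a class of pairs $(G,T)$ *closed* if it is closed under deleting nodes and edges and under contracting edges. A contracted node is a terminal if one of the two original nodes was.

**Corollary 8.** *Consider the SNDP under (H), with types written in unary, on a closed class $\mathcal C$. It is polynomial if $(H,V(H))\notin\mathcal C$ for some planar graph $H$, and NP-hard otherwise.*

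**Proof.** In the first case, no member of $\mathcal C$ has a rooted $H$-minor, so Theorem 7 applies. In the second case, take any planar graph on $n\ge3$ nodes, with all types 2 and all weights 1. It has a solution of weight $n$ if and only if it is Hamiltonian, and deciding this is NP-complete [14]. □

## 3. Proofs of the claims

We keep the notation of the proof of Theorem 7.

**Proof of Claim 1.** Suppose a component of $\Sigma$ has no hole. Merge its nodes, and all flaps whose bases meet it, into one flap. All neighbors of this flap lie in $A$, and we discard the component. We do this whenever such a component appears.

Call a triangle of $\Gamma$ *inner* if it has no vortex node. Suppose an inner triangle does not bound a disc without a hole. Move its nodes to $A$, removing them from all bases. Then cut $\Sigma$ along the triangle and cap the new boundaries with discs.

If the triangle does not separate its component, the total Euler genus drops. If it does, then either both sides have holes, or a side of positive genus is discarded. There are at most $h$ holes, so the process stops after at most $2h$ steps. Now (a) holds, and every inner triangle bounds exactly one disc without a hole.

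Any two such discs are nested or have disjoint interiors. Otherwise the boundary of one would have points both inside and outside the other. The two triangles would then share exactly two nodes, and hence the edge between them. The rest of the first triangle is a single open arc that avoids the second triangle, a contradiction.

Let $Q$ be a base. If $Q$ contains a vortex node, then all its nodes are frozen. Otherwise $Q$ is a clique of $\Gamma$, and we show that it lies in one of the discs when $|Q|\ge3$.

This is clear if $|Q|=3$. If $|Q|\ge4$, consider the four triangles on some four nodes of $Q$. If their discs had disjoint interiors, they would form a sphere without a hole, contrary to (a). So a node of $Q$ is interior to one of these discs. All its neighbors in $\Gamma$, and hence all of $Q$, lie in that disc.

For each maximal disc, form one flap from its interior nodes, the flaps whose bases meet its interior, and the flaps based on its boundary triangle. The base of this flap is the boundary triangle, which now bounds a face. No frozen node, and no edge between frozen nodes, has been absorbed. □

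**Proof of Claim 2.** Consider a flap $W$. Repeat the following operations while one applies.

- Fork two untied edges at a node of $W$ of degree at least 4, and add the new node to $W$. Such a pair exists by Lemma 3(c).
- Delete a noncritical edge that has an end in $W$.

Both preserve feasibility and do not increase the weight. The first lowers $\sum_{v\in W}\max\{0,\deg(v)-3\}$. The second does not raise this sum and lowers the number of edges. So the process stops.

Now all nodes of $W$ have degree at most 3, and their edges are critical. By Lemmas 3(c) and 5, $W$ induces a forest, and no tree of this forest has two edges to the same outside node. Do this for every flap.

The unfrozen nodes of $\Gamma$ become surface nodes, with parallel copies of edges drawn side by side. If the base of a flap is frozen, its trees become side trees. Otherwise, a tree with at most two neighbors in the base can be drawn next to a node or along an edge of the base. Its nodes become surface nodes.

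There remain the trees adjacent to all three nodes of a facial triangle. Suppose a triangle has $m\ge1$ of them. For each node $a$ of the triangle, create a Steiner node $a'$ inside the face with $\varphi(a')=a$. Move to $a'$ the ends at $a$ of the $m$ edges from these trees, and join $a'$ to $a$ by $m$ null edges.

If a cut separates $a'$ from $a$, moving $a'$ to the side of $a$ does not enlarge it. So feasibility is preserved. The $m$ trees now form a knot whose corners are the three new nodes. □

The next two proofs use the following observation. A tree with at most one edge to each of two corners of a knot, and with all its other neighbors in $A$, can be turned into surface nodes. Indeed, shrink the disc of the knot slightly and draw the tree along the side between those two corners.

**Proof of Claim 3.** (a) A noncritical edge of this kind can be deleted without losing optimality. If it has an end in a tripod, the tripod leaves one or two trees. A tree that still reaches all three corners remains a tripod, and any other is drawn by the observation. Neither the number of tripods nor $\Phi$ increases, and there are fewer edges, a contradiction.

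(b) A knot with a single tripod can be drawn in its disc, which lowers the number of tripods.

Now suppose a knot has $m$ tripods, none with an edge to $A$. Keep the cheapest one, counting its three edges to the corners. Take each of its edges $m$ times, and delete the other tripods. The weight does not increase, and the result can be drawn in the disc.

A cut that separates the corners contains at least $m$ of the new edges. In the old graph, placing all tripod nodes on the side of the majority of the corners gave exactly $m$ edges for such a cut, and none for a cut that does not separate the corners. So the new graph is feasible. It has fewer tripods, a contradiction.

(c) Suppose a plain node has degree at least 4. Take its edges in the cyclic order of the embedding, inserting the edges to $A$ anywhere. By Lemma 3(c), some two consecutive edges are not tied. Forking them keeps $K$ drawn and lowers $\Phi$, a contradiction. The plain nodes then induce a forest by (a) and Lemma 5.

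(d) Let $a$ and $b$ be corners of a knot with $m\ge2$ tripods. Any two tripods form a cycle through $a$ and $b$ whose other nodes have degree at most 3. By Lemma 5, the two edges of this cycle at $a$ are tied. So the $m$ tripod edges at $a$ lie in one class.

By Lemma 3(c), the node $a$ has at least $m$ other edges. They lie in $\Gamma_K$, in a linear order that runs from one side of the disc to the other. If two consecutive ones were not tied, forking them would keep $K$ drawn and lower $\Phi$. Hence they also lie in one class. Neither class has more than half of the edges at $a$, so the two classes are distinct and have equal size. □

**Proof of Claim 4.** Take an edge $e$ of $\Gamma_K$ at $a$. If its other end is not plain, then $e$ is the required path. Otherwise $e$ enters a tree $P$ of the forest of plain nodes.

Suppose first that $e$ is the only edge of $\Gamma_K$ leaving $P$. Then all other edges leaving $P$ go to $A$. Let $F$ be a tripod at $a$, and split $e$ with the edge from $a$ to $F$. By Claim 3(d) and Lemma 4(b), the result is feasible.

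The trees $P$ and $F$ and the new node now form a single tree. Outside $A$, it is adjacent only to the two other corners. Erase $P$ from the surface and draw this tree by the observation. The number of tripods drops, a contradiction.

So at least two edges of $\Gamma_K$ leave $P$. A thin neighborhood of $P$ is a disc. Let $f$ be the edge leaving $P$ that follows $e$ around this disc, and let $b$ be its end outside $P$. Then $b$ is a corner or is frozen, and $b\neq a$ by Lemma 5. The face of $\Gamma^+$ between $e$ and $f$ is incident with both $a$ and $b$. Join $e$ to $f$ through $P$ to obtain the path. □

**Proof of Claim 5.** A *step* is a move between two nodes on a common face of $\Gamma^+$. We first show that every node of $\Gamma^+$ is a bounded number of steps from a node placed in a hole. For a frozen node, two steps suffice.

Let $a_0$ be a corner. Follow the path of Claim 4 to a node $b_1$, and stop if $b_1$ is frozen. Otherwise $b_1$ is a corner. By Claim 3(b), its knot has a tripod $F_1$ with an edge to some apex $z_1$. Cross $F_1$ to another corner $a_1$, and repeat. This produces a walk
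$$a_0,\ \dots,\ b_1,\ F_1,\ a_1,\ \dots,\ b_2,\ F_2,\ a_2,\ \dots$$

Suppose that $z_i=z_j$ for some $i<j$. Go from $z_i$ through $F_i$ to $a_i$, follow the walk to $b_j$, and go through $F_j$ to $z_j$. All edges used are critical. Every inner node of this walk either has degree at most 3, or is a corner where the walk passes between a tripod edge and an edge of $\Gamma_K$. By Lemma 3(c) and Claim 3(d), the walk is smooth. But it is closed, contrary to Lemma 5.

Hence the apices $z_i$ are distinct, and we reach a frozen node after crossing at most $|A|$ knots. Going from $a_i$ to $b_{i+1}$ takes one step, and going from $b_i$ to $a_i$ takes at most two. This settles the corners and the nodes placed in knots.

Next, every face has a node that is not plain on its boundary. Otherwise its boundary would lie in the forest of plain nodes. A forest does not separate a connected surface, so the face would be a whole component of $\Sigma$ minus this forest. That is impossible, because the component contains a hole. Thus every plain node is one step from a node already treated.

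Now place a new node in every face and join it to the nodes on the boundary of that face. In the resulting embedded graph, every node is at bounded distance from one of at most $h$ nodes. Its components therefore have bounded diameter. By Lemma 2, $\Gamma^+$ has bounded treewidth.

In a tree-decomposition of $\Gamma^+$, replace every node $x_i$ of a hole by the vortex bag $B_i$. Replace every node placed in a knot by the three corners, and add $A$ to all bags. The bags containing a given node still form a subtree, since consecutive nodes $x_i$ are adjacent and each corner is adjacent to the node in its knot.

This decomposition has bounded width. It covers all edges of $G_t$ between frozen nodes, and all of $K_t$ except the tripods and side trees. The neighbors of each of these trees lie in one bag. Attach there a decomposition of the tree of width at most 1, with that bag added throughout. □

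The last proof restricts the terminal sets by means of a known graph of bounded degree. Klein and Marx [23] use a tour for the same purpose.

**Proof of Claim 6.** For each essential $t$, define a spanning subgraph $J_t$ of $G_t[U_t]$ as follows. It contains the path $x_1\cdots x_p$ of every hole. Every other vortex node is joined to one $x_i$ whose bag $B_i$ contains it. The apices are isolated.

The graph $J_t$ has bounded degree and boundedly many components. For bounded $\kappa$, let $\mathcal Y_t$ be the family of all unions of components of $J_t-B$, over all sets $B$ of at most $\kappa$ nodes. This family has polynomial size.

Let $d_1,\dots,d_n$ be the essential children of $t$. For $Y\subseteq U_t$, put
$$\widehat Y=(Y\cap T)\cup\bigcup\{T_{d_i}: Q_{d_i}\cap Y\ne\emptyset\}.$$
Let $\mathcal Y$ consist of the sets
$$\widehat Y\cup\bigcup\{T_{d_i}: i\le j,\ v\in Q_{d_i}\},\tag{3.1}$$
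where $t$ is essential, $Y\in\mathcal Y_t$, $v\in U_t$ and $0\le j\le n$. It can be computed in polynomial time.

By Claim 5, for some bounded $\kappa$, each graph $K_t\cup G_t[U_t]$ has a nice decomposition $\mathcal D_t$ with bags of size at most $\kappa$. We may assume that every bag contains $\rho$, the leaf bags are $\{\rho\}$, and the root bag is $Q_t$. A bag separates the nodes forgotten at or below it from the remaining nodes. Hence the forgotten nodes of $U_t$ form a member $Y$ of $\mathcal Y_t$.

Assemble these decompositions from the leaves upwards. Each $Q_{d_i}$ is a clique of $G_t[U_t]$, so the vertices of $\mathcal D_t$ that forget its nodes lie on one path to the root. Just below the lowest of them, the bag contains $Q_{d_i}$. Attach there the assembled decomposition of $d_i$, by introducing the missing nodes and making a join. If $Q_{d_i}\subseteq Q_t$, attach it above the root instead. Children attached at the same place are taken in order of index.

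At an original vertex of $\mathcal D_t$, the forgotten terminals are now exactly $\widehat Y$. At a new join they form a set (3.1), where $v$ is the node about to be forgotten, or $v=\rho$ above the root. At the top they form $T_t$, so $T_t\in\mathcal Y$. At the new introducing vertices they form a set $T_{d_i}$, which belongs to $\mathcal Y$ by the same argument applied to $d_i$. For $t=t_0$ we obtain the required decomposition. □

## 4. The SNDP without multiple copies

A planar graph with all terminals on one face has no rooted $K_4$-minor. The next theorem therefore shows that (H) cannot be removed from Theorem 7, even for even types, unless P = NP.

**Theorem 9.** *The SNDP with $E^*=E$ is NP-hard on planar graphs whose terminals lie on one face and all have the same even type. Here the type is part of the input and may be written in unary.*

**Proof.** Computing the stability number $\alpha(G_0)$ of a connected cubic planar graph $G_0$ is NP-hard [27]. We encode stable sets by the slacks of their edge inequalities, as in [8].

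*Construction.* Draw $G_0$ with straight edges inside a disc $\Delta$, with no two nodes on a vertical line. From every node, draw a vertical *ray* up to the boundary of $\Delta$.

Order the edges so that each precedes all edges lying vertically above it; such an order exists for noncrossing segments [18]. Process the edges in this order. If the interior of the current edge meets an odd number of rays, start another ray from an interior point with a new abscissa. This ray meets no earlier edge.

Subdivide $G_0$ at all points where it meets a ray, and call the result $G_1$. Every edge of $G_0$ has become a path of odd length. Every node of $G_1$ lies on one ray, and adjacent nodes lie on different rays.

Let $j(v)\ge1$ be the position of $v$ on its ray, counted from the top, and let $k=\max_v j(v)$. Along each of the odd paths, give the edges multipliers $\mu(e)=1,M,1,\dots,M,1$, where $M=|E(G_0)|+1$. Let $\mu(v)$ be the sum of the multipliers of the edges at $v$.

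The graph $G_1$ and the rays divide $\Delta$ into regions, which are the nodes of $G$. Its edges are of two kinds.

- Across each edge $uv$ of $G_1$, put $2k+1-j(u)-j(v)$ parallel edges of weight 0.
- The nodes of $G_1$ cut the rays into segments. Across each segment, put two parallel edges, each of weight $\sum\mu(v)$. The sum is over the nodes of that ray at or below the lower end of the segment.

The terminals are the regions along the boundary of $\Delta$, and they have type $2k$. The graph $G$ is planar, has polynomial size, and has all its terminals on the outer face. Put
$$C=\sum_{uv\in E(G_1)}\mu(uv)\,\big(j(u)+j(v)-1\big).$$
We show that the optimum equals
$$C+|E(G_0)|-3\alpha(G_0).\tag{4.1}$$

*Lower bound.* Given a solution, let $a(v)$ be the number of its edges that cross the ray of $v$ above $v$. Put $y(v)=j(v)-a(v)$ and $s(uv)=1-y(u)-y(v)$. The weight of the solution is
$$\sum_v\mu(v)a(v)=C+\sum_{e\in E(G_1)}\mu(e)s(e).\tag{4.2}$$

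An edge $uv$ of $G_1$, together with the parts of the rays above $u$ and $v$, defines a cut of $G$ with terminals on both sides. Hence
$$a(u)+a(v)+2k+1-j(u)-j(v)\ge2k,$$
that is, $s(uv)\ge0$.

If $s(e)>0$ for an edge with multiplier $M$, then (4.2) exceeds (4.1). Otherwise, consider the path that replaces an edge $pq$ of $G_0$. The sum of $s$ along it equals the alternating sum, which is $1-y(p)-y(q)$. So this number is nonnegative, and
$$I=\{p\in V(G_0):y(p)\ge1\}$$
is stable. Each of the $|E(G_0)|-3|I|$ edges with no end in $I$ contributes at least 1 to the last sum in (4.2). The weight is therefore at least (4.1).

*Upper bound.* Let $I_0$ be a maximum stable set of $G_0$. Write each subdivided edge as $p,v_1,\dots,v_{2n},q$ with $q\notin I_0$, and add $v_2,v_4,\dots,v_{2n}$ to $I_0$. This gives a stable set of $G_1$. Let $y$ be its incidence vector and put $a=j-y$. Then (4.2) equals (4.1).

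Set $a=0$ at the top of every ray. Going down a ray, $a$ increases by 0, 1 or 2 along each segment. For each ray and each $\ell=1,\dots,k$, take the part of the ray from its top to its last node with $a(v)<\ell$; this may be the top alone. Draw a thin U-shaped curve around this part, with both ends on the boundary of $\Delta$. Nest the curves of each ray, so that all curves are disjoint.

A ray segment from $u$ down to $v$ is crossed by $a(v)-a(u)\le2$ curves. An edge $uv$ of $G_1$ is crossed by
$$(k-a(u))+(k-a(v))\le 2k+1-j(u)-j(v)$$
curves. So each crossing can use its own edge of $G$.

We obtain $k$ trails between every two cyclically consecutive terminals, and all these trails are edge-disjoint. A cut that separates terminals separates at least two consecutive pairs. The union of the trails is thus a solution, and its weight is $\sum_v\mu(v)a(v)$, which is (4.1). □

Colin de Verdière and Schrijver [7] asked for the complexity of finding node-disjoint paths of minimum total length between given pairs on one face of a planar graph. Borradaile et al. [4] gave a polynomial algorithm when the pairs follow one another around the face. The curves above settle the general case.

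**Corollary 10.** *Consider an undirected planar graph with nonnegative edge lengths and with pairs of nodes on the outer face. Finding node-disjoint paths of minimum total length that join the pairs is NP-hard when the number of pairs is part of the input.*

**Proof.** Use the construction above. Place $k$ new nodes on the boundary of $\Delta$ on each side of the top of every ray, and pair them as the ends of the nested curves.

Every region is a disc. Its *ports* are the edges of $G$ entering it and the new nodes on its boundary. Replace a region with $N$ ports by an $N\times N$ grid, and attach the ports to the top row in their cyclic order. All new edges have length 0. The new graph is planar, with the paired nodes on its outer face.

Node-disjoint paths in this graph give edge-disjoint trails in $G$ whose union is a solution. Their total length is therefore at least (4.1).

Conversely, in the upper bound above, assign the crossings to the parallel edges in order. The disjoint curves then induce, in each region, a noncrossing pairing of some of its ports. If the interval of a pair contains $i$ pairs, itself included, route that pair down its two columns and along row $i$. These routes are disjoint, so the value (4.1) is attained. □

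## 5. Concluding remarks

Under (H), and with types in unary, the closed classes on which the SNDP is polynomial are exactly those that exclude a rooted planar minor, unless P = NP. Parity plays no role in this boundary, although it is essential for the description by cut inequalities in [21].

Two other features of Theorem 7 are unavoidable under standard assumptions.

- Connectivity types cannot be replaced by arbitrary pairwise requirements, since the Steiner forest problem is NP-hard on graphs of treewidth 3 [1].
- The exponent must depend on $H$ under the exponential time hypothesis, already for Steiner trees with terminals on few faces [22].

Two questions remain open. First, our running time is polynomial in $R$ rather than in $\log R$. This is no restriction when $E^*=E$, because a feasible instance then has no pairwise requirement above $|E|$ and the types can be truncated. We do not know whether the dependence can be improved when edges may be repeated. Second, Theorem 7 gives an extended formulation. A list of the facets in the original variables is still missing for general types, even on series–parallel graphs.
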